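\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathsf{d}}

\title{How unsafe must a profitable probabilistic decision be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a chance constraint, drawing the decision from a probability measure can lower the expected cost, because safe decisions compensate for unsafe ones. How unsafe must the unsafe ones be? We answer this question for convex problems with independent log-concave noise. The answer is governed by a tail index $\kappa\in[0,1]$ of the scalar noise law. If $\kappa=0$, as for uniform noise, randomization can pay even when no decision exceeds the risk level $\alpha$ by more than an arbitrarily small amount. If $\kappa>0$, the entire saving comes from decisions that satisfy the constraints with probability at most $\exp(-\alpha^{-\kappa+o(1)})$ as $\alpha\to0$. This bound is uniform over all dimensions, costs and constraints, and for each $\kappa$ there is a law that attains the exponent. The proof rests on a dimension-free strengthening of Pr\'ekopa's theorem: for every $\kappa'<\kappa$, the violation probability raised to the power $1-\kappa'$ is convex wherever it is small. No symmetry or curvature bound is assumed, and no $\kappa'>\kappa$ is possible.
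\end{abstract}

\section{Introduction}

A chance constraint limits the probability of failure. When the decision is itself random, this probability is also averaged over the decision. Shen, Wang, Wu, Ito and Imura \cite{Shen} call the resulting problem \emph{Chance-Constrained Probability Measure Optimization} (CCPMO). They show that some optimal measure has at most two atoms, and that it can be cheaper than every feasible deterministic decision. Earlier, Ono et al.\ \cite{Ono} obtained a finite-support theorem in stochastic control and identified the saving with a duality gap.

These results do not locate the atoms. In the first example of \cite{Shen}, the risk level is $0.25$ and one atom fails with probability about $0.73$. An operator might accept a decision that is slightly riskier than specified, yet refuse one that is almost certain to fail. It is therefore important to know which kind produces the saving. By \cite[Corollary 2]{Shen}, there is no saving if the deterministic optimal value is convex in the risk level, but that paper notes that this hypothesis can rarely be checked in advance.

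For convex problems, the issue is whether the violation probability $V$ is a convex function of the decision. Pr\'ekopa's theorem \cite{Prekopa} makes $1-V$ log-concave under log-concave noise. The theory of eventual convexity \cite{HS,AM,Laguel} gives convex feasible sets at small risk levels for separable, elliptical and related models. Neither property prevents a saving, as Example~\ref{ex:uniform} shows.

For Gaussian noise, Ehrhard's inequality \cite{Ehrhard} implies that $V$ is convex on $\{V\le1/2\}$ in every dimension. For monotone constraints it also applies to convex functions of Gaussian variables, a device used in \cite{PV}. The inequality is rigid, however: among even laws with smooth positive densities and finite moments, only the Gaussian satisfies its functional form with its own distribution function \cite{Ivanisvili}. For other log-concave measures, improved Brunn--Minkowski exponents are known under symmetry or curvature assumptions \cite{KL,Livshyts}. To our knowledge, no dimension-free convexity theorem for $V$ was available for general convex constraints under Laplace, Gamma or Beta noise, and the best power of $V$ had not been identified.

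Our proofs borrow three ideas. Monotone transport and induction over coordinates are classical in Brunn--Minkowski theory \cite{HM}. Replacing the logarithm by another transform follows the Gaussian theory \cite{Ehrhard,Ivanisvili,vanHandel}. The estimate on intervals in Lemma~\ref{lem:transport} is a one-dimensional form of the Reilly formula used in \cite{KM}. What is new is a choice of transform, and of a transport adapted to the current risk, for which the induction loses nothing.

The contributions are as follows: (a) a characterization of the log-concave laws for which $V$ is convex below a dimension-free threshold, with that threshold determined within a factor $18$ (Section~\ref{sec:threshold}); (b) the sharp range of powers of $V$ that are convex at small risk (Section~\ref{sec:power}); (c) a dichotomy for the decisions that a profitable measure must use, with a sharp exponent, and a test that rules out any saving (Section~\ref{sec:ccpmo}).

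\section{Problem Formulation}

\subsection{Deterministic and probabilistic decision-making}

Let $x\in\X\subset\R^n$ be the decision, $J$ the cost and $\xi\in\R^s$ the noise. We write the constraint as $h(x,\xi)\le0$ with $h$ scalar; joint constraints are included by taking their maximum. The success probability and the risk of $x$ are
\[
\PP(x):=\Pr\{h(x,\xi)\le0\},\qquad V(x):=1-\PP(x).
\]
For $\alpha\in(0,1)$, the deterministic problem and the CCPMO are
\begin{align}
J^*_\alpha&:=\inf\{J(x):x\in\X,\ V(x)\le\alpha\},\tag{$Q_\alpha$}\\
\mathcal J^*_\alpha&:=\inf\Big\{\int J\dd\mu:\ \mu\in M(\X),\ \int V\dd\mu\le\alpha\Big\},\tag{$P_\alpha$}
\end{align}
where $M(\X)$ is the set of Borel probability measures on $\X$. We consider levels at which $Q_\alpha$ is feasible. A measure is \emph{profitable} if it is feasible for $P_\alpha$ and $\int J\dd\mu<J^*_\alpha$.

\begin{assumption}\label{as}
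The set $\X$ is compact and convex, $J$ is continuous and convex, and $h$ is continuous and jointly convex on $\X\times\R^s$. The components of $\xi$ are independent and have log-concave densities.
\end{assumption}

A problem satisfying Assumption~\ref{as} is called a \emph{convex problem}. Correlation created by an affine map of $\xi$ can be absorbed into $h$. Thus open-loop control of a linear system with additive disturbances of this kind and convex state constraints is covered, over any horizon. Obstacle avoidance, as in the quadrotor example of \cite{Shen}, is not.

\begin{example}\label{ex:uniform}
Let $\X=[0,2]$, $J(x)=-x$ and $\alpha=0.05$. Require $x\le\xi_i$ for ten independent variables that are uniform on $[0,1]$. The deterministic optimum is $x=1-0.95^{1/10}\approx0.00512$. Choosing $0$ and $1-0.9^{1/10}$ with equal probabilities has the same risk and mean about $0.00524$. This measure is profitable, although both atoms succeed with probability at least $0.9$.
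\end{example}

\subsection{The tail index}

Let $\nu$ be a law on $\R$ with log-concave density $p$, distribution function $F$ and survival function $S=1-F$.

\begin{definition}
For $\kappa,\beta\in(0,1)$, we write $\nu\in\T(\kappa,\beta)$ if $F^{1-\kappa}$ is convex on $\{F<\beta\}$ and $S^{1-\kappa}$ is convex on $\{S<\beta\}$. The \emph{tail index} $\kappa(\nu)$ is the supremum of all $\kappa$ such that $\nu\in\T(\kappa,\beta)$ for some $\beta$. It is $0$ if there is no such $\kappa$.
\end{definition}

Since $p$ is locally Lipschitz on $\{0<F<1\}$, membership in $\T(\kappa,\beta)$ is equivalent to the almost everywhere inequalities
\begin{equation}\label{eq:tail}
Fp'\ge\kappa p^2\ \text{ on }\{0<F<\beta\},\qquad -Sp'\ge\kappa p^2\ \text{ on }\{0<S<\beta\}.
\end{equation}
The classes grow as $\kappa$ or $\beta$ decreases. Taking limits in \eqref{eq:tail} gives the following values.
\begin{center}
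\begin{tabular}{ll}
\hline
Law & $\kappa(\nu)$\\
\hline
Gaussian, Laplace, logistic & $1$\\
Gamma or Weibull with shape $a\ge1$ & $1-1/a$\\
$\mathsf{Beta}(a_1,a_2)$ with $a_1,a_2\ge1$ & $1-1/\min(a_1,a_2)$\\
Uniform, exponential, truncated Gaussian & $0$\\
\hline
\end{tabular}
\end{center}

\section{Convexity of the violation probability}

This section establishes two properties of $V$. Their constants do not depend on $n$, $s$, $\X$ or $h$, and the components of $\xi$ may have different laws.

\subsection{A dimension-free threshold}\label{sec:threshold}

\begin{theorem}\label{th:threshold}
Let $b,\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] In every convex problem whose noise components have laws in $\T(b,b)$, the set $\{V\le b/6\}$ is convex and $V$ is convex on it.
\item[(b)] If $V$ is convex on $\{V\le\tau\}$ in every convex problem whose noise components have law $\nu$, then $\nu\in\T(\tau/3,\tau/3)$.
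\end{enumerate}
In particular, $\nu$ admits a positive dimension-free threshold if and only if $\kappa(\nu)>0$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}, with preparations in Appendix~\ref{app:prep}. We construct an increasing function $G$ such that convexity of $G\circ\psi$ survives when one noise variable is integrated out of $\psi$. The choice $G(r)=-\log(1-r)$ would give Pr\'ekopa's theorem. Our $G$ is concave near $0$, which forces $V$ to be convex there.

\subsection{The sharp power}\label{sec:power}

\begin{theorem}\label{th:power}
Let $0<\kappa'<\kappa<1$ and $\beta\in(0,1)$. There is $r_0=r_0(\kappa',\kappa,\beta)>0$ such that, in every convex problem whose noise components have laws in $\T(\kappa,\beta)$, the function $V^{1-\kappa'}$ is convex on the convex set $\{V\le r_0\}$.
\end{theorem}

The proof is in Appendix~\ref{app:power}. It lets the exponent of $G$ change slowly on a logarithmic scale. The error caused by this change is absorbed by a transport that depends on the current risk.

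The single constraints $x\le\xi_1$ and $\xi_1\le x$ give $V=F$ and $V=S$. Hence no $\kappa'>\kappa(\nu)$ is possible, and the supremum of the admissible $\kappa'$ over all convex problems is the same as for half-lines.

\begin{remark}
Let $\pi$ be a product of laws in $\T(\kappa,\beta)$, and let $A_0,A_1$ be compact convex sets of measure at least $1-r_0$. Take $\X=[0,1]$, and let $h$ be the distance to the convex hull of $(\{0\}\times A_0)\cup(\{1\}\times A_1)$. With $A_t=(1-t)A_0+tA_1$, Theorem~\ref{th:power} becomes the Brunn--Minkowski inequality
\[
\pi(A_t^{\mathsf c})^{1-\kappa'}\le(1-t)\,\pi(A_0^{\mathsf c})^{1-\kappa'}+t\,\pi(A_1^{\mathsf c})^{1-\kappa'}.
\]
The endpoint $\kappa'=\kappa$ fails. The symmetric triangular law on $[0,2]$ belongs to $\T(\frac12,\frac12)$, but for the constraint $x\le\min(\xi_1,\xi_2)$ the function $V^{1/2}=x\sqrt{1-x^2/4}$ is strictly concave on $[0,1]$.
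\end{remark}

\section{Structure of profitable CCPMO solutions}\label{sec:ccpmo}

This section answers the question of the title. We begin with noise of positive tail index.

\begin{theorem}\label{th:main}
Let $0<\kappa'<\kappa<1$ and $\beta\in(0,1)$. There is $\alpha_0=\alpha_0(\kappa',\kappa,\beta)>0$ with the following property. Consider a convex problem whose noise components have laws in $\T(\kappa,\beta)$. For $\alpha\le\alpha_0$, put
\[
\X_{\mathsf{fail}}:=\{x\in\X:\PP(x)<\exp(-\alpha^{-\kappa'})\}.
\]
Then every feasible measure $\mu$ of $P_\alpha$ satisfies
\begin{equation}\label{eq:saving}
J^*_\alpha-\int_\X J\dd\mu\ \le\ \int_{\X_{\mathsf{fail}}}(J^*_\alpha-J)\dd\mu .
\end{equation}
In particular, every profitable measure gives positive mass to $\X_{\mathsf{fail}}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The tangent of $G$ at $\alpha$ is so steep that $G$ stays below it until the risk is exponentially close to $1$. Any feasible mixture within that range can be replaced by its mean.

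\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, if $\PP\ge\exp(-\alpha^{-\kappa'})$ on $\X$, then $\mathcal J^*_\alpha=J^*_\alpha$. If $\X$ is a polytope, it suffices to check its vertices.
\end{corollary}

\begin{proof}
The right side of \eqref{eq:saving} vanishes, and Dirac measures give $\mathcal J^*_\alpha\le J^*_\alpha$. The last claim holds because $\PP$ is log-concave \cite{Prekopa}.
\end{proof}

The next theorem shows that neither the exponent nor the tail hypothesis can be improved. Its proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{th:sharp}
Let the noise components have a common log-concave law $\nu$.
\begin{enumerate}
\item[(a)] Suppose $\nu$ is a Laplace law, or a Gamma law with shape $a>1$. There is $K$ such that, for all small $\alpha$, some convex problem has a profitable two-point measure and satisfies $\PP\ge\exp(-K\alpha^{-\kappa(\nu)})$ on $\X$.
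\item[(b)] Suppose $\kappa(\nu)=0$. For every $\alpha\in(0,1)$ and $\varepsilon>0$, some convex problem has a profitable two-point measure and satisfies $V\le\alpha+\varepsilon$ on $\X$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:main} and~\ref{th:sharp}(b) leave no intermediate behavior among log-concave laws. Either an arbitrarily small excess risk can be profitable, or a saving at small $\alpha$ requires a decision that almost never succeeds. Part (a) covers every index in $(0,1]$, so the exponent is the best one that depends on the index alone. We do not claim that it is attained by every individual law.

\section{Numerical Example}

Return to Example~\ref{ex:uniform}, and replace the uniform law by the Weibull law $S(z)=\exp(-z^2)$, $z\ge0$, whose index is $1/2$. With $y=\sqrt{10}\,x$ we have $\PP=\exp(-y^2)$. The deterministic optimum is $y^*\approx0.2265$, where the slope of $\PP$ is about $-0.4303$.

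At $y=2.42$, the tangent at $y^*$ has value about $0.0061$, while $\PP\approx0.0029$. Since $\PP$ is concave up to $1/\sqrt2$ and convex afterwards, it lies below this tangent on $[0,2.42]$. A feasible measure on that interval therefore has mean at most $y^*$. Profitable measures still exist: one puts weight $0.95$ on $y=0$ and $0.05$ on $y=5$. But each of them uses a decision with success probability below $0.3\%$, whereas $90\%$ sufficed under uniform noise.

\section{Conclusions and Future Work}

In convex problems with independent log-concave noise, the scalar tail index determines how a probabilistic decision can save cost. A positive index makes a sharp range of powers of the violation probability convex at small risk, in every dimension. The saving of CCPMO then comes entirely from occasionally giving up on the constraint. The threshold in Theorem~\ref{th:threshold} is explicit, but we have not optimized $r_0$ and $\alpha_0$, and the proof makes them small. Practical values for these constants, and the exact exponent for each individual law, remain to be found.

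\appendix

\section{Preparation for Proofs of Theorems \ref{th:threshold} and \ref{th:power}}\label{app:prep}

A \emph{profile} is a continuous function $W:(0,1)\to\R$ such that $W(r)\ge-1/(1-r)$, equality holds near $r=1$, and $rW(r)$ has a limit in $(0,1)$ as $r\to0$. Its \emph{transform} is
\[
G(r):=\int_0^r\exp\Big(-\int_{1/2}^yW\Big)\dd y .
\]
This is an increasing homeomorphism from $[0,1]$ onto $[0,\infty]$, and $G''=-WG'$.

A \emph{test function} for $W$ is $\psi(t,z)=G^{-1}(g(t,z))$, where $g:\R^2\to\R$ is smooth and convex, has bounded first and second derivatives, and satisfies $\inf g>0$. Then $\inf\psi>0$ and $\psi<1$, the first and second derivatives of $\psi$ are $O(1-\psi)$, and
\begin{equation}\label{eq:hess}
\nabla^2\psi\succeq W(\psi)\,\nabla\psi\,\nabla\psi^\top .
\end{equation}
Given $\nu$, write $u(t):=\int\psi(t,z)\dd\nu(z)$. We call $W$ \emph{stable} for $\nu$ if every test function satisfies $u''\ge W(u)(u')^2$, that is, if $G\circ u$ is always convex.

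\begin{lemma}\label{lem:tensor}
If $W$ is stable for the law of each noise component of a convex problem, then $G\circ V:\X\to[0,\infty]$ is convex.
\end{lemma}

\begin{proof}
Let $W$ be stable for $\nu$, and let $g:\R^k\times\R\to\R$ be convex with $\inf g>0$. The function
\[
\tilde g:=G\Big(\int G^{-1}(g(\cdot,z))\dd\nu(z)\Big)
\]
is finite and at least $\inf g$. To see that it is convex, restrict to a line, so that $k=1$. Take the infimal convolution of $g$ with $N\|\cdot\|$ and mollify at scale $N^{-2}$. The resulting functions define test functions and converge pointwise to $g$. Stability and dominated convergence show that $\tilde g$ is convex.

The set $\mathcal K=\{(x,\xi):x\in\X,\ h(x,\xi)\le0\}$ is closed and convex, and we may assume that it is nonempty. Apply the preceding step $s$ times, starting from $g_N=1/N+N\operatorname{dist}(\cdot,\mathcal K)$. This shows that $x\mapsto G(\mathbb E\,G^{-1}(g_N(x,\xi)))$ is convex. As $N\to\infty$, $G^{-1}(g_N)$ tends to the indicator of the complement of $\mathcal K$. Hence these convex functions tend to $G\circ V$.
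\end{proof}

From now on $t$ is fixed. Inside integrals against $\nu$, functions of $r$, such as $W$ and $\ell$, are evaluated at $\psi(t,z)$. We use the convention $0/0=0$.

\begin{lemma}\label{lem:transport}
Let $\nu\in\T(\kappa,\beta)$ and let $\psi$ be a test function for $W$. Let $\ell:(0,1)\to(0,\infty)$ be continuous and proportional to $1-r$ near $r=1$. Let $\eta\in(0,1]$ satisfy $\eta=1$ or $u<\beta\eta$. Then there is a bounded function $e(z)$ such that, with
\[
C:=\int e\dd\nu,\quad \bar e:=e-C,\quad m(y):=\nu\{\psi\ge y\},\quad X(y):=\int_{\psi\ge y}\bar e\dd\nu,
\]
we have
\begin{align}
u'&=\int(\ell+\psi-u)\,e\dd\nu,\label{eq:first}\\
u''&\ge\int\big[W\ell^2e^2+2\ell e\bar e-(\eta-\psi)_+\bar e^{\,2}\big]\dd\nu+\kappa\int_\eta^1\frac{X^2}{m}\dd y.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Let $I=\{0<F<1\}$, let $p'$ denote the right derivative, and put $\phi=p'/p$. By log-concavity, $\phi$ is nonincreasing, $F/p$ is nondecreasing, $S/p$ is nonincreasing, $-p/S\le\phi\le p/F$, and $p'$ is integrable. By right continuity, \eqref{eq:tail} holds at every point of the sets named there. It implies $p=O(F^\kappa)$ at the left end of $I$ and $p=O(S^\kappa)$ at the right end. Thus $p$ tends to zero at both ends.

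\textbf{Step 1: The transport.}
Let $M(r)=\exp(-\int_{1/2}^r1/\ell)$, a decreasing function. The functions $M(\psi)$, $\psi_t/\ell$ and $\psi_z/\ell$ are bounded. Define $C$ by $\int M(\psi)(\psi_t/\ell-C)\dd\nu=0$, and set on $I$
\[
j(z):=\frac1{M(\psi(t,z))}\int_{-\infty}^zM(\psi)\Big(\frac{\psi_t}{\ell}-C\Big)\dd\nu,\qquad v:=\frac jp,\qquad e:=\frac{\psi_t+v\psi_z}{\ell}.
\]
Differentiation gives $j'=p\,(e-C)$.

Near the left end of $I$, the function $\psi(t,\cdot)$ is monotone. If it is nonincreasing there, the weight $M(\psi)$ in the integral is largest at $z$. If it is nondecreasing, the weight is bounded away from zero. In both cases $j=O(F)$. Likewise $j=O(S)$ at the right end. Hence $v$ and $e$ are bounded, $j$ vanishes at both ends, and $C=\int e\dd\nu$.

Since $u'=\int\ell e\dd\nu-\int_I j\psi_z\dd z$, integration by parts gives \eqref{eq:first}. Next,
\[
\big(p\,(2v\psi_t+v^2\psi_z)\big)'=p\,(2\ell e\bar e+2v\psi_{tz}+v^2\psi_{zz})-\omega\psi_z,\qquad \omega:=v^2p',
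\]
and the left side integrates to zero over $I$. By \eqref{eq:hess} in the direction $(1,v)$,
\begin{equation}\label{eq:mid}
u''\ge\int(W\ell^2e^2+2\ell e\bar e)\dd\nu-\int_I\omega\psi_z\dd z .
\end{equation}

\textbf{Step 2: Level sets.}
Write $\{z\in I:\psi<y\}=(z_-,z_+)$ and put $N(y)=\omega(z_-)-\omega(z_+)$. Here $\omega$ is set to zero at the ends of $I$, and $N(y)=0$ if the interval is empty. A change of variables on each monotone branch of $\psi$ gives
\[
-\int_I\omega\psi_z\dd z=\int_0^1N(y)\dd y.
\]

Because $\omega=\phi j^2/p$ and $\phi$ is nonincreasing, we have, as measures on $I$,
\[
\mathsf d\omega\le\phi\,(j^2/p)'\dd z=(2\phi v\bar e-\phi^2v^2)\dd\nu\le\bar e^{\,2}\dd\nu .
\]
Also, $\omega\le j^2/F\to0$ at the left end and $-\omega\le j^2/S\to0$ at the right end. Therefore $N(y)\ge-\int_{\psi<y}\bar e^{\,2}\dd\nu$ for all $y$, and
\[
\int_0^\eta N\dd y\ge-\int(\eta-\psi)_+\bar e^{\,2}\dd\nu .
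\]

For $\eta<y<1$, Markov's inequality gives $F(z_-)+S(z_+)=m(y)\le u/y<\beta$. Since $X(y)=j(z_-)-j(z_+)$, condition \eqref{eq:tail} and the Cauchy--Schwarz inequality give
\[
N(y)\ge\kappa\Big(\frac{j(z_-)^2}{F(z_-)}+\frac{j(z_+)^2}{S(z_+)}\Big)\ge\kappa\frac{X(y)^2}{m(y)} .
\]
Inserting these bounds in \eqref{eq:mid} proves \eqref{eq:second}.
\end{proof}

\section{Proof of Theorem \ref{th:threshold}}\label{app:threshold}

Define a profile $W_0$ by
\[
\lambda(r):=\Big(\frac b{4r}-\frac12\Big)_+,\qquad W_0(r):=\frac{\lambda(r)-(1-r)}{(1-r)^2}.
\]

\begin{lemma}\label{lem:base}
Let $\nu\in\T(b,b)$. Every test function for a profile $W\ge W_0$ satisfies $u''\ge W_0(u)(u')^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:transport} with $\ell(r)=1-r$. Then $u'=(1-u)C$. Since $2e\bar e=e^2+\bar e^{\,2}-C^2$,
\[
u''+(1-u)C^2\ge E:=\int\big[\lambda e^2+(1-\max(\psi,\eta))\,\bar e^{\,2}\big]\dd\nu+b\int_\eta^1\frac{X^2}m\dd y .
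\]
It suffices to prove $E\ge\lambda(u)C^2$. If $u\ge b/2$, take $\eta=1$ and note that $\lambda(u)=0\le E$.

Otherwise take $\eta=1/2$. Since $E$ is a nonnegative quadratic form in $e$, we may assume $C=1$. Put $L=\lambda(u)$ and $\Lambda=L+\frac12=b/(4u)$. Using $bX^2/m\ge4LX-4L^2m/b$, Fubini's theorem and $\int\bar e\dd\nu=0$, we get $E\ge\int\Theta\dd\nu$, where
\[
\Theta:=\lambda e^2+\min(1-\psi,\tfrac12)\,\bar e^{\,2}+\Big(4L\bar e-\frac{4L^2}b\Big)(\psi-\tfrac12)_+-2L\bar e .
\]
We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
\Theta\ge2\Lambda-\tfrac12-4\Lambda^2\psi/b .
\end{equation}
If $\psi\le\frac12$, then $\Theta=(\lambda+\frac12)e^2-2\Lambda e+2\Lambda-\frac12$. Minimizing over $e$ and using $\lambda+\frac12\ge b/(4\psi)$ gives \eqref{eq:pointwise}. If $\psi>\frac12$, then $\lambda=0$ and
\[
\Theta=(1-\psi)(\bar e^{\,2}-4L\bar e)-\frac{4L^2}b(\psi-\tfrac12)\ge-\frac{2L^2}b .
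\]
In this case the right side of \eqref{eq:pointwise} is at most $2L+\frac12-2\Lambda^2/b\le-2L^2/b$. This proves the claim. Integrating it gives $E\ge2\Lambda-\frac12-\Lambda=L$.
\end{proof}

\emph{Part (a).} By Lemmas~\ref{lem:tensor} and~\ref{lem:base}, $G\circ V$ is convex for the transform $G$ of $W_0$. So the sublevel sets of $V$ are convex. For $r\le b/6$ we have $\lambda\ge1$ and $W_0\ge0$. Hence $G^{-1}$ is convex and increasing on $[0,G(b/6)]$, and $V$ is convex on $\{V\le b/6\}$.

\emph{Part (b).} The constraints $x\le\xi_i$, $i\le s$, give $\PP=S^s$. Wherever $0<F<1$ and $p$ is differentiable,
\begin{equation}\label{eq:box}
(S^s)''=sS^{s-2}\big((s-1)p^2-Sp'\big).
\end{equation}
At such a point $x$ with $F(x)<\tau/3$, let $s$ be the largest integer with $sF(x)<\tau$. Then $V<\tau$ near $x$, so convexity gives $p'\ge(s-1)p^2$ at $x$. Moreover, $(s-1)F\ge\tau-2F\ge\tau/3$. This is the first inequality of \eqref{eq:tail} with $\kappa=\beta=\tau/3$. The second follows by reflection. \qed

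\section{Proof of Theorem \ref{th:power}}\label{app:power}

\begin{lemma}\label{lem:slow}
Let $0<c_1\le\kappa'<\kappa<1$ and $\beta\in(0,1)$. There is $\varepsilon\in(0,1)$, depending only on these numbers, with the following property. Let $\nu\in\T(\kappa,\beta)$, let $\psi$ be a test function for $W$, and let $u=u(t)\le\varepsilon/2$. Suppose that $c(r):=rW(r)$ is $C^2$ on $(0,u/\varepsilon]$ and satisfies there
\begin{equation}\label{eq:slow}
c_1\le c(r)\le\kappa',\qquad |rc'(r)|+|r^2c''(r)|\le\varepsilon .
\end{equation}
Then $u''\ge W(u)(u')^2$ at $t$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Choice of the weight.}
Put $H=\max\{3/(1-\kappa'),\,c_1^{-1/2}\}$, $w_0=H-1$ and $H_1=2H-1$. Choose $w_1\in(0,1)$ with $1/\kappa+w_1<1/\kappa'$. For $w>0$ let
\[
f_c(\theta,w):=\frac{\theta^2}{\kappa}+\frac{(1+w-\theta)^2}{cw^2+2w}.
\]
This function is convex in $\theta$, and $cf_c$ is nondecreasing in $c$. We have
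\[
\min_\theta f_{\kappa'}(\theta,w)=\frac{(1+w)^2}{\kappa+2w+\kappa'w^2}<\frac1{\kappa'} .
\]
Also, $f_{\kappa'}<1/\kappa'$ at $(0,w_0)$, because $2(1-\kappa')w_0>\kappa'$, and at $(1,w_1)$.

Move from $(0,w_0)$ to the minimizer at $w_0$, follow the minimizers down to $w_1$, and then move to $(1,w_1)$. This gives a Lipschitz path $(\theta(\zeta),w(\zeta))$, $0\le\zeta\le1$, which we extend by a constant for $\zeta\ge1$. By compactness, there is $\delta>0$ such that
\begin{equation}\label{eq:path}
cf_c(\theta(\zeta),w(\zeta))\le1-4\delta,\qquad c\,(1/\kappa+w_1)\le1-4\delta\qquad(0<c\le\kappa').
\end{equation}

We choose small numbers $\gamma\in(0,1)$, $\vartheta\in(0,\beta)$ and $\varepsilon$, in this order. The letter $K$ denotes constants that depend only on $c_1,\kappa',\kappa$. Put $c_*=c(u)$, $\eta=u/\vartheta$ and $\eta_1=\eta\exp(1/\gamma)$. For small $\varepsilon$ we have $2\eta<\eta_1\le u/\varepsilon\le\frac12$. With $\zeta(r)=\gamma\log(r/\eta)$, define
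\[
\ell(r):=\begin{cases}H\eta-r,&r\le\eta,\\ w(\zeta(r))\min(r,1-r),&r>\eta,\end{cases}
\qquad
\sigma(r):=\begin{cases}W\ell^2+H_1\eta-r,&r\le\eta,\\ W\ell^2+2\ell,&r>\eta.\end{cases}
\]
Then $\sigma\ge\ell>0$. Indeed, $W>0$ up to $\eta_1$, and $W\ell\ge-1$ beyond it. Apply Lemma~\ref{lem:transport} with this $\ell$ and $\eta$.

\textbf{Step 2: The region $\psi>\eta$.}
Set
\[
u_1:=\int_{\psi>\eta}\psi\dd\nu,\qquad Y(y):=\int_{\psi\ge y}e\dd\nu,\qquad
\E:=\int_{\psi>\eta}\sigma e^2\dd\nu+\kappa\int_\eta^1\frac{Y^2}m\dd y .
\]
Let $k$ be bounded and $A$ Lipschitz on $[\eta,1)$, with $A(\eta)=0$. Then $\int_{\psi>\eta}Ae\dd\nu=\int_\eta^1A'Y\dd y$. Splitting $k=(k-A)+A$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\int_{\psi>\eta}ke\dd\nu\Big)^2\le\E\int_{\psi>\eta}\rho\dd\nu,\qquad
\rho(r):=\frac{(k(r)-A(r))^2}{\sigma(r)}+\frac1\kappa\int_\eta^r(A')^2\dd y .
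\end{equation}
The three pairs $(k,A)=(\eta,\min(r-\eta,\eta))$, $(\ell,0)$ and $(r-\eta,r-\eta)$ each give $\rho\le Kr$. For the first pair we use $\sigma\ge w_1\eta$ on $(\eta,2\eta]$. Thus
\begin{equation}\label{eq:rough}
\Big|\int_{\psi>\eta}ke\dd\nu\Big|\le K\sqrt{u_1\E}\qquad\text{for }k\in\{\eta,\ \ell,\ r-\eta\}.
\end{equation}

Now take $k=\ell+r$ and $A(r)=r\theta(\zeta(r))$. For almost every $y\in(\eta,r)$ we have $|A'(y)|\le K$ and $|A'(y)-\theta(\zeta(r))|\le K\gamma(1+\log(r/y))$. Hence
\[
\int_\eta^r(A')^2\dd y\le\big(\theta(\zeta(r))^2+K\gamma\big)r.
\]
It follows that $\rho(r)/r\le f_{c(r)}(\theta(\zeta(r)),w(\zeta(r)))+K\gamma$ for $r\le\eta_1$, and $\rho(r)/r\le w_1+1/\kappa+K\gamma$ for $r>\eta_1$. By \eqref{eq:slow}, $|c(r)-c_*|\le\varepsilon(1/\gamma+\log(1/\vartheta))$ on $[\eta,\eta_1]$. So \eqref{eq:path} gives $\rho(r)\le(1-3\delta)r/c_*$ once $\gamma$ and $\varepsilon$ are small.

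Put $B:=\int_{\psi\le\eta}e\dd\nu$ and $Z:=\int_{\psi>\eta}(\ell+\psi-\vartheta\eta)e\dd\nu$. By \eqref{eq:first}, \eqref{eq:cs} and \eqref{eq:rough}, for small $\vartheta$,
\begin{equation}\label{eq:u1}
u'=(H\eta-u)B+Z,\qquad Z^2\le(1-\delta)^2\,u_1\E/c_* .
\end{equation}

\textbf{Step 3: A lower bound on $u''$.}
Add $2w_0\eta C\int\bar e\dd\nu=0$ to the right side of \eqref{eq:second}. Its integrand against $\nu$ becomes
\[
\begin{cases}
\sigma e^2-(H_1\eta-\psi)C^2,&\psi\le\eta,\\
\sigma e^2-2(\ell-w_0\eta)Ce-2w_0\eta C^2,&\psi>\eta.
\end{cases}
\]
Since $X=Y-Cm$, we have $X^2/m\ge Y^2/m-2CY$. Also, $\int_\eta^1Y\dd y=\int_{\psi>\eta}(\psi-\eta)e\dd\nu$.

Let $R=1/\sigma$ on $(0,\eta]$ and $\bar R=\int_{\psi\le\eta}R\dd\nu$, which is positive because $u<\eta$. The Cauchy--Schwarz inequality, the bound $2w_0\le H_1$ and \eqref{eq:rough} yield
\[
u''\ge B^2/\bar R+\E-(H_1\eta-u+u_1)C^2-K|C|\sqrt{u_1\E}.
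\]
By \eqref{eq:rough}, $|C-B|\le K\sqrt{u_1\E}/\eta$. Replacing $C$ by $B$ therefore costs at most $K|B|\sqrt{u_1\E}+Ku_1\E/\eta$. Now use $u_1/\eta\le\vartheta$ and Young's inequality. For small $\vartheta$ we obtain
\begin{equation}\label{eq:u2}
u''\ge DB^2+(1-\delta)\E,\qquad D:=1/\bar R-(H_1\eta-u)-Ku_1 .
\end{equation}

\textbf{Step 4: The region $\psi\le\eta$.}
For $0<x\le1$,
\[
\eta R(\eta x)=\frac{x}{c(\eta x)(H-x)^2+x(H_1-x)} .
\]
Replacing $c(\eta x)$ by $c_*$ gives $R_*(x)=x/(a_0+a_1x-a_2x^2)$, where $a_0=c_*H^2\ge1$, $a_1=2(1-c_*)H-1\ge5$ and $a_2=1-c_*\le1$. On $[0,1]$,
\[
R_*''(x)=\frac{2(-a_0a_1+3a_0a_2x+a_2^2x^3)}{(a_0+a_1x-a_2x^2)^3}\le-\frac1K .
\]
Moreover, $\vartheta R_*'(\vartheta)/R_*(\vartheta)\ge1-K\vartheta\ge1-\delta/4$ for small $\vartheta$.

By \eqref{eq:slow}, $|\eta R(\eta x)-R_*(x)|\le K\varepsilon x|\log(x/\vartheta)|$. For fixed $\vartheta$, this difference is also $O(\varepsilon)$ in $C^2[\vartheta/2,1]$. On $(0,\vartheta/2]$, the function $R_*$ lies below its tangent at $\vartheta$ by at least $\vartheta^2/K$. Hence, for small $\varepsilon$, $R$ lies below its tangent at $u$ throughout $(0,\eta]$, and $uR'(u)\ge(1-\delta/2)R(u)$.

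That tangent is nonnegative at $0$, so its value at $r$ is at least $R'(u)r$. Its composition with $\psi$ has integral $R(u)$. With $\tau=u_1/u\in[0,1]$, we conclude that
\[
\bar R\le R(u)-R'(u)u_1\le R(u)\big(1-(1-\delta/2)\tau\big).
\]
Since $1/R(u)=c_*(H\eta-u)^2/u+(H_1\eta-u)$, it follows that
\[
D\ge\frac{c_*(H\eta-u)^2}{u}\Big(\frac1{1-(1-\delta/2)\tau}-K\vartheta^2\tau\Big)\ge\frac{c_*(H\eta-u)^2}{u-(1-\delta)u_1}>0,
\]
provided that $K\vartheta^2\le\delta/2$. Finally, \eqref{eq:u1}, \eqref{eq:u2} and the Cauchy--Schwarz inequality give $u''\ge0$ and
\[
(u')^2\le u''\Big(\frac{(H\eta-u)^2}{D}+\frac{(1-\delta)u_1}{c_*}\Big)\le\frac{u\,u''}{c_*}=\frac{u''}{W(u)} .\qedhere
\]
\end{proof}

We now prove Theorem~\ref{th:power}. Let $b=\min(\kappa,\beta)$. Increasing $\kappa'$ strengthens the conclusion, so assume $\kappa'\ge b/4$. Take $\varepsilon$ from Lemma~\ref{lem:slow} with $c_1=b/8$. For $r<b/2$,
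\[
c_0(r):=rW_0(r)=\frac{b/4-3r/2+r^2}{(1-r)^2}.
\]
Choose $r_2<b/2$ such that $b/8\le c_0\le b/4$ and $|rc_0'|+|r^2c_0''|\le\varepsilon/2$ on $(0,r_2]$. Put $r_1=\varepsilon r_2$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. Define $W=W_0$ on $[r_1,1)$, and
\[
rW(r):=c_0(r)+\chi\big(\varepsilon'\log(r_1/r)\big)\,(\kappa'-c_0(r)),\qquad r<r_1 .
\]
This is a profile with $W\ge W_0$. For small $\varepsilon'>0$, it satisfies \eqref{eq:slow} on $(0,r_2]$. It is stable for every $\nu\in\T(\kappa,\beta)$: use Lemma~\ref{lem:base} when $u\ge r_1$ and Lemma~\ref{lem:slow} when $u<r_1$.

By Lemma~\ref{lem:tensor}, $G\circ V$ is convex. For $r\le r_0:=r_1\exp(-1/\varepsilon')$ we have $W(r)=\kappa'/r$, so $G(r)$ is a positive multiple of $r^{1-\kappa'}$ there. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Choose $\kappa''\in(\max\{\kappa',\kappa/4\},\kappa)$. Let $G$ and $r_0$ be as constructed in Appendix~\ref{app:power} for $\kappa''$, scaled so that $G(r)=r^{1-\kappa''}$ on $[0,r_0]$. Let $\alpha\le r_0/2$, put $q=\exp(-\alpha^{-\kappa'})$, and let $T$ be the tangent of $G$ at $\alpha$. By concavity, $G\le T$ on $[0,r_0]$.

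Since $W\ge-1/(1-r)$, the function $(1-r)G'(r)$ is nonincreasing. Hence, for $r_0\le r\le1-q$,
\[
G(r)\le G(r_0)+G'(r_0)\,\alpha^{-\kappa'},\qquad T(r)\ge\tfrac12(1-\kappa'')\,r_0\,\alpha^{-\kappa''}.
\]
So for all $\alpha$ below some $\alpha_0(\kappa',\kappa,\beta)$, we have $G\le T$ on $[0,1-q]$ and $1-q>\alpha$.

Let $\mu$ be feasible. Since $V>\alpha$ on $\X_{\mathsf{fail}}$, the complement of this set has positive mass, and the conditional measure $\mu'$ on the complement is feasible. Its mean $\bar x$ lies in $\X$. By Jensen's inequality,
\[
G(V(\bar x))\le\int G(V)\dd\mu'\le T\Big(\int V\dd\mu'\Big)\le G(\alpha).
\]
Thus $\bar x$ is feasible for $Q_\alpha$, and $J^*_\alpha\le J(\bar x)\le\int J\dd\mu'$. Therefore $\int_{\X\setminus\X_{\mathsf{fail}}}(J^*_\alpha-J)\dd\mu\le0$, which is \eqref{eq:saving}. \qed

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

Throughout, $x$ is scalar and $J(x)=-x$.

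\emph{Part (a).} We may take $\nu$ in standard form. Use the single constraint $x\le\xi_1$, so that $V=F$ and the deterministic optimum is $x_\alpha=F^{-1}(\alpha)$.

For the Gamma law, $x_\alpha=O(\alpha^{1/a})$. Let $L=2x_\alpha/\alpha$ and $\X=[0,L]$. The measure $(1-\alpha)\delta_0+\alpha\delta_L$ is feasible and has mean $2x_\alpha$, so it is profitable. On $\X$ we have $\PP\ge S(L)\ge\exp(-L)$, and $L=O(\alpha^{-(1-1/a)})$.

For the Laplace law and $\alpha\le\frac12$, we have $x_\alpha=\log(2\alpha)$. Let $L=\log\alpha+2/\alpha$ and $\X=[\log\alpha,L]$. The measure $(1-\frac\alpha2)\delta_{\log\alpha}+\frac\alpha2\delta_L$ is feasible and has mean $\log\alpha+1>x_\alpha$. On $\X$ we have $\PP\ge\frac12\exp(-L)\ge\exp(-2/\alpha)$.

\emph{Part (b).} Let $b=\alpha/7$. Since $\nu\notin\T(b,b)$, after a reflection if necessary there is a point $x_0$ at which $p$ is differentiable, $0<F<b$ and $Fp'<bp^2$. Put $s=\lfloor\alpha/(2F(x_0))\rfloor$. Then $(s-1)F(x_0)\ge\alpha/2-2b>b$, so $(S^s)''(x_0)>0$ by \eqref{eq:box}.

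Since $S(x_0)^s\ge1-\alpha/2$, there is $y$ with $S(y)S(x_0)^s=1-\alpha$. Impose $x\le\xi_i$ for $i\le s$, together with $y\le\xi_{s+1}$. Then $\PP(x)=S(y)S(x)^s$ is strictly decreasing near $x_0$. Let $\X$ be an interval centered at $x_0$ on which $V\le\alpha+\varepsilon$. Then $J^*_\alpha=-x_0$.

For small $\Delta>0$, the measure $\frac12(\delta_{x_0-\Delta}+\delta_{x_0+\Delta})$ has cost $-x_0$ and risk strictly below $\alpha$. Shifting it slightly to the right gives a profitable measure. \qed

\end{document}
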